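# The Complexity of Flat Bilevel Optimization: Lazy Updates, Matching Lower Bounds, and a Separation from Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(\delta,\alpha)$-flatness condition of Jiang, Xiao, Chen and Chen bounds the variation of the upper-level objective around the lower-level solution $y^*$ by $c\|y-y^*\|^\alpha+\delta$. It was introduced to control the bias of value-function-free methods. We ask how it affects the cost of solving the problem. For smooth flat problems with a strongly convex lower level, and for accuracies above the flatness error floor, we determine the optimal numbers of upper- and lower-level gradient calls up to factors depending only on $\alpha$. The result covers exact and noisy gradients and all randomized algorithms. Both counts are governed by the distance that the upper-level variable can travel before the lower-level variable must be refreshed, and this distance has three regimes. A lazy value-function-free method attains both counts at once. In the least flat regime, the exact-gradient complexity is $\Theta(\kappa^{3/2}\epsilon^{-2})$, where $\kappa$ is the lower-level condition number. Flat problems are therefore strictly harder than the minimax problems they contain. The lower bound uses a zero-chain that operates like a binary counter. This chain also gives the tight $\Omega(\epsilon^{-(1+\nu)/\nu})$ bound for nonconvex minimization with a $\nu$-Hölder gradient.

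**Keywords** Bilevel optimization · Flatness · Oracle complexity · Lower bounds

## 1 Introduction

We study the bilevel optimization (BLO) problem

$$
\min_{x\in\mathbb R^{d_x}}\ \phi(x):=f(x,y_g^*(x)),\qquad y_g^*(x):=\arg\min_{y\in\mathcal Y}g(x,y).\tag{1}
$$

The upper-level (UL) objective $f$ is $\ell$-smooth. The lower-level (LL) objective $g$ is smooth and strongly convex in $y$, with condition number $\kappa$. The set $\mathcal Y$ is closed and convex.

Penalty methods replace $\phi$ with

$$
F_\gamma(x):=\min_{y\in\mathcal Y}\{f(x,y)+\gamma g(x,y)\}-\gamma\min_{y\in\mathcal Y}g(x,y),
$$

whose gradient requires two LL solves. Jiang et al. (2025a,b) observed that the value-function term can be dropped if $f$ is *$(\delta,\alpha)$-flat with modulus $c$*:

$$
|f(x,y)-f(x,y_g^*(x))|\le c\,\|y-y_g^*(x)\|^\alpha+\delta\qquad\text{for all }y\in\mathcal Y.\tag{2}
$$

Their method, PBGD-Free, alternates one LL step with one step along $\nabla_xf$. They state an $\mathcal O(T^{-1}+\delta^{2(\alpha-1)/\alpha})$ bound on the squared gradient norm after $T$ iterations. In that bound, flatness only sets the error floor.

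However, (2) also says that an outdated $y$ remains useful for some time. Moreover, every unconstrained nonconvex–strongly-concave minimax problem, $f=-g$, is $(0,2)$-flat, and such problems can be solved with $\tilde{\mathcal O}(\sqrt\kappa\,\epsilon^{-2})$ gradients. This suggests the following question.

*How much lower-level work does a flat problem require, as a function of how flat it is? In particular, is flat BLO as easy as minimax optimization?*

### 1.1 Main contributions

Throughout, $\epsilon$ bounds the gradient norm, not its square, and $\Delta$ bounds the initial gap in $\phi$. The relevant measure of flatness is the dimensionless number

$$
\theta:=c\,\kappa^\alpha\,\ell^{1-\alpha}\,\epsilon^{\alpha-2}.
$$

**C1) A lazy value-function-free method.** In Sec. 3 we refresh $y$ only after $x$ has travelled a distance of order $r$, given in Table 1. The analysis covers every $\alpha\in(1,2]$, every closed convex $\mathcal Y$, and noisy gradients. It needs no second derivatives and loses no logarithms.

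**C2) Matching lower bounds in all parameters.** In Sec. 4 we show that the UL count and the LL count of this method are each optimal, however large the budget for the other oracle is. The bounds hold for randomized algorithms that see function values and $\nabla_xg$. Thus, above the floor, restoring the value-function term cannot improve the worst-case rate.

**C3) A separation from minimax optimization.** With the parameters of a minimax problem, the flat class has complexity $\Theta(\kappa^{3/2}\ell\Delta\epsilon^{-2})$. Up to logarithms, this is $\kappa$ times the minimax complexity (Sec. 5.1).

**C4) A tight bound for Hölder-smooth minimization.** The same construction shows that gradient descent is optimal for finding stationary points of functions with Hölder continuous gradients (Sec. 5.2).

| Regime | Refresh radius $r$ | UL calls | LL calls |
|---|---|---|---|
| I: $\theta\le1$ | $\kappa^{-1}\big(\frac{\epsilon^2}{c\ell}\big)^{1/\alpha}$ | $\ell\Delta\epsilon^{-2}$ | $\kappa^{3/2}(c\ell)^{1/\alpha}\Delta\epsilon^{-1-2/\alpha}$ |
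| II: $1<\theta\le\kappa^{\alpha-1}$ | $\big(\frac{\epsilon}{c\kappa^\alpha}\big)^{\frac1{\alpha-1}}$ | $(c\kappa^\alpha)^{\frac1{\alpha-1}}\Delta\epsilon^{-\frac{\alpha}{\alpha-1}}$ | $\sqrt\kappa\,(c\kappa^\alpha)^{\frac1{\alpha-1}}\Delta\epsilon^{-\frac{\alpha}{\alpha-1}}$ |
| III: $\theta>\kappa^{\alpha-1}$ | $\frac{\epsilon}{\ell\kappa}$ | $\kappa\ell\Delta\epsilon^{-2}$ | $\kappa^{3/2}\ell\Delta\epsilon^{-2}$ |

*Table 1: Optimal complexity with exact oracles, up to factors depending only on $\alpha$. The counts with noise are in (6).*

### 1.2 Prior art

**Flat BLO.** The penalty approach was developed by Shen and Chen (2023) and Kwon et al. (2023), among others. Flatness and PBGD-Free are due to Jiang et al. (2025a). Our starting point is their constrained extension (Jiang et al., 2025b), whose convergence theorem assumes $\alpha\le1.5$ and Lipschitz Hessians and does not track $\kappa$ or $c$. Its negative result concerns the bias of PBGD-Free and gives no bound on oracle calls.

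**Condition numbers in minimax and bilevel problems.** The nonconvex–strongly-concave minimax complexity is $\tilde\Theta(\sqrt\kappa\,\epsilon^{-2})$ (Lin et al., 2020a; Li et al., 2021; Zhang et al., 2021). Without flatness, Chen et al. (2026) prove an $\Omega(\kappa^{5/2}\epsilon^{-2})$ bound for deterministic BLO algorithms, which is nearly tight for a quadratic LL. Stochastic BLO requires $\Omega(\epsilon^{-6})$ gradients (Gu et al., 2026; Pan and Yang, 2026). These BLO bounds exceed our upper bounds, so they cannot hold for the class studied here.

**Lower-bound techniques.** We borrow several tools. Robust zero-chains and coordinatewise monotonicity come from Carmon et al. (2020), dead zones and random frames from Woodworth and Srebro (2016), and Bernoulli masking from Arjevani et al. (2023). Placing an LL chain between consecutive UL coordinates follows Li et al. (2021), Zhang et al. (2021) and Chen et al. (2026). Reading a chain through a block of its last coordinates appears in Zhou (2026). Kornowski (2026) nests two chains for nonsmooth problems. Our new ingredients are a chain with many scales and a way to embed it in an exactly flat problem.

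**Hölder smoothness and inexact models.** The $\mathcal O(\epsilon^{-(1+\nu)/\nu})$ upper bound for $\nu$-Hölder gradients is known (Yashtini, 2016; Cartis et al., 2017). Zhou and Suzuki (2026) study the complexity in one dimension. We know of no earlier matching lower bound for $\nu<1$ against randomized algorithms with function values. Our upper bound uses approximate Taylor models in the spirit of Devolder et al. (2014) and Drusvyatskiy et al. (2021).

### 1.3 Notations and general preliminaries

Norms are Euclidean, and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. In the statements and proofs, $C$ and the constants hidden in $\mathcal O,\Omega,\Theta$ depend only on $\alpha$, and $C$ may change from line to line. A vector $p$ is a Fréchet subgradient of $\phi$ at $x$ if $\phi(x+d)\ge\phi(x)+\langle p,d\rangle-o(\|d\|)$.

We use one external result.

**Lemma 1 (Accelerated stochastic approximation; Ghadimi and Lan, 2012).** *Let $q$ be convex and $L$-smooth on a closed convex set, with minimizer $y^*$. Suppose unbiased gradients with variance at most $\sigma^2$ are available. For any $\Gamma\ge2L$, the AC-SA method started at a feasible $y$ makes $N$ queries, all feasible, and returns a feasible $y^+$ with*

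$$
\mathbb E[q(y^+)-q(y^*)]=\mathcal O\big(\Gamma\|y-y^*\|^2N^{-2}+\sigma^2N\Gamma^{-1}\big).
$$

## 2 Preliminaries of Flat Bilevel Problems

**Assumption 1 (Upper level).** The function $f$ is $\ell$-smooth on $\mathbb R^{d_x}\times\mathcal Y$. It satisfies (2) for every $x$, with $c>0$, $\alpha\in(1,2]$ and $\delta\ge0$. Moreover, $\phi(x_0)-\inf\phi\le\Delta$.

**Assumption 2 (Lower level).** The set $\mathcal Y$ is nonempty, closed and convex. The function $g$ is $\ell_g$-smooth on $\mathbb R^{d_x}\times\mathcal Y$ and $\mu_g$-strongly convex in $y$. We set $\kappa=\ell_g/\mu_g$.

**Assumption 3 (Oracles).** A UL call at $(x,y)\in\mathbb R^{d_x}\times\mathcal Y$ returns unbiased estimates of $f$ and $\nabla f$, using fresh randomness. The gradient estimate has variance at most $\sigma_f^2$, and both estimates are exact if $\sigma_f=0$. An LL call does the same for $g$, with parameter $\sigma_g$. The algorithm knows all parameters, the set $\mathcal Y$, the point $x_0$, and $y_0=y_g^*(x_0)$.

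Flatness with $\delta>0$ does not make $\phi$ differentiable, so we use the following target.

**Definition 1.** A point $x$ is *$\epsilon$-stationary* if $\phi$ has a Fréchet subgradient of norm at most $\epsilon$ at some point within distance $8\delta/\epsilon$ of $x$.

Define

$$
h:=\Big(\frac{\epsilon}{c\kappa^\alpha}\Big)^{\frac1{\alpha-1}},\qquad
r:=\frac\epsilon\ell\cdot\begin{cases}\theta^{-1/\alpha}&\text{in regime I},\\ \theta^{-1/(\alpha-1)}&\text{in regime II},\\ \kappa^{-1}&\text{in regime III},\end{cases}\qquad
\bar r:=\min\Big\{r,\frac\epsilon\ell\Big\}.\tag{3}
$$

Since $h=(\epsilon/\ell)\theta^{-1/(\alpha-1)}$, substitution gives

$$
\begin{aligned}
&c(\kappa r)^\alpha=\epsilon\bar r\quad\text{and}\quad\bar r=\min\{h,\epsilon/\ell\}&&\text{in regimes I and II},\\
&c(\kappa r)^\alpha>\epsilon\bar r\quad\text{and}\quad\bar r=r>h&&\text{in regime III}.
\end{aligned}\tag{4}
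$$

We work above the error floor, meaning that

$$
\delta\le\iota^2\epsilon\min\{h,\epsilon/\ell\},\qquad\text{where }\iota:=10^{-4/(\alpha-1)}.\tag{5}
$$

Up to constants, (5) says $\epsilon\gtrsim\kappa c^{1/\alpha}\delta^{(\alpha-1)/\alpha}+\sqrt{\ell\delta}$. As $\delta\to0$, the square of this floor has the order $\delta^{2(\alpha-1)/\alpha}$ found by Jiang et al. (2025b).

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, and let $P(x):=\nabla_xf(x,y_g^*(x))$.*

*(a) The map $y_g^*$ is $\kappa$-Lipschitz, and*

$$
|\phi(x+d)-\phi(x)-\langle P(x),d\rangle|\le\tfrac\ell2\|d\|^2+c\kappa^\alpha\|d\|^\alpha+\delta.
$$

*(b) If $\delta=0$, then $\nabla\phi=P$, and $F_\gamma=\phi$ for all $\gamma\ge\ell/\mu_g$.*

*(c) If (5) holds and $\|P(x)\|\le\epsilon/4$, then $x$ is $\epsilon$-stationary.*

*Proof.* (a) Let $y=y_g^*(x)$ and $y'=y_g^*(x+d)$. Adding their variational inequalities gives $\mu_g\|y-y'\|^2\le\ell_g\|d\|\|y-y'\|$. By (2) at $x+d$, we then have $|\phi(x+d)-f(x+d,y)|\le c\kappa^\alpha\|d\|^\alpha+\delta$. Smoothness of $f(\cdot,y)$ gives the claim.

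(b) The identity $\nabla\phi=P$ follows from (a). Since $\alpha>1$, the derivative of $f(x,\cdot)$ at $y_g^*(x)$ vanishes in every feasible direction. Hence $f(x,y)\ge\phi(x)-\frac\ell2\|y-y_g^*(x)\|^2$ on $\mathcal Y$. Also $g(x,y)-g(x,y_g^*(x))\ge\frac{\mu_g}2\|y-y_g^*(x)\|^2$. So $y_g^*(x)$ minimizes $f+\gamma g$.

(c) By (b), we may assume $\delta>0$. Put $a=8\delta/\epsilon\le\iota\min\{h,\epsilon/\ell\}$. For $\|d\|=a$, part (a) gives

$$
\phi(x+d)\ge\phi(x)-\epsilon a\big(\tfrac14+\tfrac\iota2+\iota^{\alpha-1}+\tfrac18\big)>\phi(x)-\tfrac{\epsilon a}2.
$$

Thus $\phi(x+d)+\frac\epsilon{2a}\|d\|^2$ attains its minimum over $\|d\|\le a$ at an interior point $\hat d$. The vector $-\epsilon\hat d/a$ is a Fréchet subgradient of $\phi$ at $x+\hat d$. ∎

For $\delta=0$, Definition 1 therefore means $\|\nabla\phi(x)\|=\|\nabla F_\gamma(x)\|\le\epsilon$.

## 3 Improved Complexity via Lazy Lower-Level Updates

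This section attains the counts

$$
\mathsf N_f:=\frac{\Delta}{\epsilon\bar r}\Big(1+\frac{\sigma_f^2}{\epsilon^2}\Big),\qquad
\mathsf N_g:=\frac{\Delta}{\epsilon r}\Big(\sqrt\kappa+\frac{\sigma_g^2}{\ell_g^2r^2}\Big).\tag{6}
$$

The method is PBGD-Free with $\gamma=\infty$, normalized UL steps, and periodic accelerated LL solves. Its step length, refresh period, LL tolerance and horizon are

$$
\eta=\iota\bar r,\qquad B=\lceil r/\bar r\rceil,\qquad D=\kappa B\eta\in[\iota\kappa r,2\iota\kappa r],\qquad T=\lceil32\Delta/(\eta\epsilon)\rceil.
$$

The Min Solver is AC-SA with $\Gamma=\max\{2\ell_g,\sigma_gN^{3/2}/D\}$. If its initial mean-square distance to the solution is at most $4D^2$, Lemma 1 bounds the expected gap by $C(\ell_gD^2/N^2+\sigma_gD/\sqrt N)$. By strong convexity, the final mean-square distance is at most $D^2$ for some

$$
N=\mathcal O\Big(\sqrt\kappa+\frac{\sigma_g^2}{\mu_g^2D^2}\Big)=\mathcal O\Big(\sqrt\kappa+\frac{\sigma_g^2}{\ell_g^2r^2}\Big).\tag{7}
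$$

> **Algorithm 1: Lazy PBGD-Free**
>
> **Inputs:** $x_0$, $y_0$. **For** $t=0,\dots,T-1$:
>
> 1. Let $\hat P_t$ be the average of $\lceil1+\sigma_f^2/(\iota\epsilon)^2\rceil$ estimates of $\nabla_xf(x_t,y_t)$.
> 2. Set $x_{t+1}=x_t-\eta\hat P_t/\|\hat P_t\|$, with no move if $\hat P_t=0$.
> 3. If $B$ divides $t+1$, obtain $y_{t+1}$ by running the Min Solver on $g(x_{t+1},\cdot)$ from $y_t$. Otherwise set $y_{t+1}=y_t$.
>
> **Output:** a uniformly random point among $x_0,\dots,x_{T-1}$.

The next lemma shows that an outdated $y$ still predicts the effect of one step.

**Lemma 3.** *Suppose Assumptions 1 and 2 and condition (5) hold. For $y\in\mathcal Y$, let $Z=\|y-y_g^*(x)\|/D$. With $e:=11\cdot10^{-4}\epsilon$, every $\|d\|\le\eta$ satisfies*

$$
|\phi(x+d)-\phi(x)-\langle\nabla_xf(x,y),d\rangle|\le e\eta(1+Z)^2.
$$

*Proof.* Consider regimes I and II first. The point $y$ is within $D(1+Z)$ of both $y_g^*(x)$ and $y_g^*(x+d)$. Apply (2) at $x$ and at $x+d$. By (4) and (5), the error is at most

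$$
\tfrac\ell2\eta^2+2c(2\iota\kappa r)^\alpha(1+Z)^\alpha+2\delta\le\eta\epsilon\big[\tfrac\iota2+8\iota^{\alpha-1}(1+Z)^2+2\iota\big].
$$

In regime III we have $D=\kappa\eta$ and $\ell\kappa\eta=\iota\epsilon$. Split $[x,x+d]$ into $J=\lceil r/h\rceil\le2r/h$ equal pieces, each of length at most $\iota h$. The errors in Lemma 2(a) over these pieces sum to at most $\eta\epsilon(\frac\iota2+\iota^{\alpha-1}+2\iota)$. Every $x'$ on the segment also satisfies

$$
\|P(x')-\nabla_xf(x,y)\|\le\ell(\eta+\kappa\eta+DZ)\le\iota\epsilon(2+Z).
$$

In both cases the claim follows from $\iota\le\iota^{\alpha-1}=10^{-4}$. ∎

**Theorem 1 (Upper bound).** *Suppose Assumptions 1–3 and condition (5) hold, and $\Delta\ge\epsilon r$. Algorithm 1 makes $\mathcal O(\mathsf N_f)$ UL calls and $\mathcal O(\mathsf N_g)$ LL calls. Its output is $\epsilon$-stationary with probability at least $3/4$.*

*Proof.* During one period, $y_g^*(x_t)$ moves by at most $\kappa B\eta=D$. Let $Z_t=\|y_t-y_g^*(x_t)\|/D$. By induction and the choice of $N$, we have $\mathbb EZ_t^2\le1$ at the start of each period and $\mathbb EZ_t^2\le4$ at all times. Hence $\mathbb E(1+Z_t)^2\le9$.

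Apply Lemma 3 with $y=y_t$ and with $y=y_g^*(x_t)$, and subtract. This gives

$$
\|\nabla_xf(x_t,y_t)-P(x_t)\|\le e\big(1+(1+Z_t)^2\big).
$$

Therefore $\mathbb E\|\hat P_t-P(x_t)\|\le10e+\iota\epsilon\le11e$. Lemma 3 with $Z=0$ also gives

$$
\phi(x_{t+1})\le\phi(x_t)-\eta\|P(x_t)\|+2\eta\|\hat P_t-P(x_t)\|+e\eta.
$$

Summing over $t$, we obtain

$$
\frac1T\sum_{t<T}\mathbb E\|P(x_t)\|\le\frac{\Delta}{\eta T}+23e\le\frac\epsilon{16}.
$$

Markov's inequality and Lemma 2(c) give the success probability. There are $T=\mathcal O(\Delta/(\epsilon\bar r))$ batches and $\lfloor T/B\rfloor=\mathcal O(\Delta/(\epsilon r))$ refreshes, and each refresh costs (7). ∎

**Remark 1 (Cold start).** If only $\|y_0-y_g^*(x_0)\|\le D_0$ is known, first run the Min Solver with successively halved tolerances. This adds $\mathcal O(\sqrt\kappa\log(2+D_0/D)+\sigma_g^2/(\ell_gr)^2)$ LL calls.

**Remark 2.** The proof does not use the statement of Jiang et al. (2025b, Theorem 1) that $F_\gamma$ is smooth uniformly in $\gamma$. That statement cannot hold for all constrained problems. The function $\phi$ is the uniform limit of $F_\gamma$, and it is not differentiable in the box-constrained example of their Fig. 1.

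## 4 A Matching Lower Bound

An algorithm has *budgets* $(N_f,N_g)$ if, in every dimension, it makes at most $N_f$ UL calls and $N_g$ LL calls. It may be adaptive and randomized, and its output need not be a queried point.

**Theorem 2 (Lower bound).** *For each $\alpha\in(1,2]$ there is a constant $C_0$ with the following property. Fix parameters satisfying (5), $\kappa\ge72^2$ and $\Delta\ge C_0\epsilon r$. Suppose an algorithm with finite budgets $(N_f,N_g)$ returns an $\epsilon$-stationary point with probability at least $1/2$ on every problem satisfying Assumptions 1–3. Then*

$$
N_f\ge\mathsf N_f/C_0\qquad\text{and}\qquad N_g\ge\mathsf N_g/C_0.
$$

*It suffices to consider $(0,\alpha)$-flat problems in which $\mathcal Y$ is a Euclidean ball.*

By Lemma 2(b), the same bounds apply to finding $\|\nabla F_\gamma(x)\|\le\epsilon$, for every $\gamma\ge\ell/\mu_g$.

**Technical challenges.** Standard zero-chains are sums of $M$ similar local terms. Their gradient can change by order $\sqrt M$ over a distance of order $\sqrt M$, so their $(\alpha-1)$-Hölder constant grows with $M$ when $\alpha<2$. This is too large for a prescribed flatness modulus. In addition, the algorithm must be forced to solve the LL problem even though $\nabla_yf$ vanishes at the LL solution. We address the first issue with a multiscale chain, and the second with locks that affect $f$ only away from the LL solution.

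### 4.1 The counter chain

Fix an integer $K\ge1$ and a stretch factor $s\ge1$, and let $\beta=\min\{\alpha,3/2\}$. Take the complete binary tree of height $K$. Number its nodes $1,\dots,M$ in post-order, that is, left subtree, right subtree, root. The root is $M=2^{K+1}-1$. A node $v$ of height $j(v)$ has scales

$$
\rho_v=2^{j(v)/\beta},\qquad s_v=s\rho_v.
$$

Its left and right children are $v^-$ and $v^+$.

Let $\psi$ be a nondecreasing $C^\infty$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Each node has a *position* $\xi_v$ and a *key* $k_v$. Define two gates and a lock by

$$
a_v=\psi(\xi_v/s_v-2),\qquad b_v=\psi(\xi_v/s_v-3),\qquad\lambda_v=\psi(k_v/s_v-1),
$$

and set $\lambda_0=1$. Define a *push* and a *hint* by

$$
p_v=\int_0^{\xi_v}\psi\big(\tfrac{2t}{\rho_v}-1\big)\Big(1-\psi\big(\tfrac t{s_v}-4\big)\Big)dt,\qquad
q_v=\int_{-\infty}^{\xi_v}\psi\big(\tfrac t{\rho_v}+3\big)\Big(1-\psi\big(\tfrac t{\rho_v}-1\big)\Big)dt.
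$$

Both have first derivatives in $[0,1]$ and second derivatives bounded by $C/\rho_v$. Moreover:

- $0\le p_v\le5s_v$, with $p_v=0$ for $\xi_v\le\frac12$ and $p_v'=1$ on $[\rho_v,4s_v]$;
- $0\le q_v\le5\rho_v$, with $q_v'=1$ on $[-2,\rho_v]$.

Set $A_v=5\rho_v$ at a leaf, and $A_v=5\rho_v+2(A_{v^-}+5s_{v^-})$ at an internal node. Define recursively

$$
G_v=p_v+a_vA_v+(1-a_v)I_v,\qquad
I_v=\begin{cases}\lambda_{v-1}q_v&v\text{ a leaf},\\ G_{v^-}+b_{v^-}\big(G_{v^+}+b_{v^+}\lambda_{v-1}q_v\big)&\text{otherwise.}\end{cases}\tag{8}
$$

By induction, $0\le I_v\le A_v$ and $0\le G_v\le A_v+5s_v$. Since $\sum_j2^{j/\beta-j}<\infty$, we also have

$$
A_v+5s_v\le Cs2^{j(v)}=Cs\rho_v^\beta.\tag{9}
$$

To exclude negative positions, let

$$
\mathcal B(\xi)=\int_0^{\operatorname{dist}(\xi,[-1,\infty)^M)}\min\{t,1\}\,dt.
$$

This is the Moreau envelope of the distance to a convex set, so it is $1$-smooth and $1$-Lipschitz. Its gradient has nonpositive entries and satisfies $\langle\nabla\mathcal B(\xi),\xi\rangle\ge0$. The gradient has norm $1$ if some $\xi_v\le-2$.

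The *counter chain* is

$$
G(\xi,k):=G_M-\mathcal B(\xi).
$$

Let $\Phi(\xi)$ be its value when $k_v=2s_v$ for all $v$, so that every lock equals $1$. We say that $k^*$ *unlocks* $\xi$ if $k_v^*\ge3s_v$ whenever $\xi_v\ge3s_v$.

**Technical insight.** Ascending $\Phi$ resembles incrementing a binary counter. Once both subtrees of $v$ are finished, the hint reveals $\xi_v$. Raising $\xi_v$ then replaces the whole gain of those subtrees by the constant $A_v$. Only two nodes per scale are ever active, which keeps the Hölder constant bounded. The overhead of these carries is summable by (9), so no logarithm is lost.

**Lemma 4.** *The counter chain has the following properties.*

*(a) $G$ is Lipschitz. At any two points at distance $t$, its gradients differ by at most $C\min\{t,t^{\alpha-1}\}$.*

*(b) $\Phi(0)\ge0$ and $\Phi\le Cs2^K$, and $\langle\nabla\Phi(\xi),\xi\rangle$ is bounded above.*

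*(c) $\|\nabla\Phi(\xi)\|\ge1$ whenever $\xi_M\le4$.*

*(d) If $k^*$ unlocks $\xi$, then $|G(\xi,k)-\Phi(\xi)|\le10(\|k-k^*\|/s)^\alpha$ for all $k$.*

*Proof.* Define weights by

$$
W_M=1,\qquad W_{v^-}=W_v(1-a_v),\qquad W_{v^+}=W_v(1-a_v)b_{v^-}.
$$

Let $H_v=W_v(1-a_v)$ at a leaf and $H_v=W_v(1-a_v)b_{v^-}b_{v^+}$ otherwise. Expanding (8) gives

$$
G_M=\sum_v\Big[W_v(p_v+a_vA_v)+H_v\lambda_{v-1}q_v\Big].\tag{10}
$$

Call $v$ *open* if $W_v(1-a_v)>0$. A non-root node with $W_v>0$ has an open parent. Since $b_v>0$ forces $a_v=1$, two siblings cannot both be open. So the open nodes form a path from the root, possibly empty. It follows that at most two nodes of each height have $W_v>0$. Also, $H_v>0$ only at the end of this path.

For $v\ge2$, the product $H_v$ contains the factor $b_{v-1}$. If $v$ is internal, this holds because $v-1=v^+$. If $v$ is a leaf, then $v-1$ is the left sibling of the first right child on the path from $v$ to the root. In both cases $\rho_v\le2\rho_{v-1}$.

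(a) Each of $W_v$, $W_va_v$ and $H_v\lambda_{v-1}$ is a product of $[0,1]$-valued factors. These factors belong to nodes of height at least $j(v)-1$, with at most three factors per height. A factor belonging to node $v'$ has first and second derivatives bounded by $C/s_{v'}$ and $C/s_{v'}^2$. Summing geometric series shows that each product has gradient norm at most $C/s_v$ and Hessian norm at most $C/s_v^2$.

By (9), the $v$th summand of (10) therefore has gradient norm at most $C\rho_v^{\beta-1}$. Its Hessian norm is at most

$$
C\big(s\rho_v^\beta/s_v^2+1/s_v+1/\rho_v\big)\le C\rho_v^{\beta-2}.
$$

Wherever a gate factor vanishes, so do all its derivatives. Hence the sum of all summands of one height obeys the same two bounds, up to a factor of $2$. In particular, $G_M$ is Lipschitz. Its gradients at distance $t$ differ by at most

$$
C\sum_{j\ge0}\min\big\{2^{j(\beta-1)/\beta},\ t\,2^{j(\beta-2)/\beta}\big\}\le C\min\{t,t^{\beta-1}\}\le C\min\{t,t^{\alpha-1}\}.
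$$

For $t\ge1$, the first inequality follows by splitting the sum at $2^{j/\beta}=t$ and using $1<\beta<2$. The barrier $\mathcal B$ contributes at most $\min\{t,2\}$.

(b) The first two claims follow from $G_M\ge0$, $\mathcal B(0)=0$, $\mathcal B\ge0$ and (9). Since $0\le I_v\le A_v$, the expression (8) is nondecreasing in every gate, push and hint. With all locks equal to $1$, this gives

$$
\partial G_M/\partial\xi_v\ge W_vp_v'+H_vq_v'\ge0.\tag{11}
$$

These derivatives are bounded, and they vanish for $\xi_v\ge5s_v$. Together with $\langle\nabla\mathcal B,\xi\rangle\ge0$, this proves the last claim.

(c) Both $\nabla_\xi G_M$ and $-\nabla\mathcal B$ have nonnegative entries, so they cannot cancel. If some $\xi_v\le-2$, the barrier gives the claim. Otherwise, walk down from the root while maintaining $W_v=1$ and $\xi_v\le4s_v$.

If $\xi_v\ge\rho_v$, then $p_v'=1$, and (11) gives the claim. If $\xi_v<\rho_v$, then $a_v=0$ and $q_v'=1$. In that case, move to $v^-$ if $\xi_{v^-}\le4s_{v^-}$. Failing that, move to $v^+$ if $\xi_{v^+}\le4s_{v^+}$. Both moves preserve the invariant. If no move is possible, then $v$ is a leaf or $b_{v^-}=b_{v^+}=1$. So $H_v=1$, and (11) again gives the claim.

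(d) If the difference is nonzero, it equals $H_v(1-\lambda_{v-1})q_v$ for a single $v\ge2$. Then $b_{v-1}>0$, so $k^*_{v-1}\ge3s_{v-1}$. Also $\lambda_{v-1}<1$, so $k_{v-1}<2s_{v-1}$. Thus $\|k-k^*\|/s\ge\rho_{v-1}\ge1$, while the difference is at most $5\rho_v\le10\rho_{v-1}$. ∎

### 4.2 A lower level that releases the keys slowly

Let $\Lambda=\kappa/9$ and $n=\lfloor\sqrt\Lambda/24\rfloor\ge1$. Take an orthonormal frame in $\mathbb R^{d_x}$ consisting of vectors $U_v$ and $U_{v,i}$, for $v\le M$ and $i\le3n$. Put

$$
U_v^{\rm in}=n^{-1/2}\sum_{i\le n}U_{v,i},\qquad U_v^{\rm out}=n^{-1/2}\sum_{i>2n}U_{v,i}.
$$

For $m\in(0,\infty]$, let $\varphi_m(t)=\int_0^t\min\{(t'-1)_+,m\}\,dt'$. This function is convex and $1$-smooth, and it vanishes for $t\le1$. For $y=(w,w',z)\in\mathbb R^{3d_x}$, define

$$
g_0(x,y)=\frac{\|y\|^2}{2\Lambda}-\langle x,w+w'\rangle+\sum_v\Big[\mathcal L_v(y)+\sum_{i<3n}\varphi_\infty\big(\langle U_{v,i}-U_{v,i+1},z\rangle\big)\Big],
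$$

where

$$
\mathcal L_v(y)=\varphi_{s_v}\big(\langle U_v,w'\rangle-\langle U_v^{\rm in},z\rangle\big).
$$

We call the terms in brackets *links*. Their sum is convex and $6$-smooth. Thus $g_0$ is $9$-smooth, and it is $\Lambda^{-1}$-strongly convex in $y$. The UL objective will read the quantities

$$
\xi_v=\langle U_v,x\rangle,\qquad u_v=\langle U_v,w\rangle/\Lambda,\qquad k_v=12\langle U_v^{\rm out},z\rangle/\Lambda.
$$

**Lemma 5.** *The unconstrained minimizer $y^*$ of $g_0(x,\cdot)$ satisfies $\|y^*\|\le\sqrt2\Lambda\|x\|$ and $u^*=\xi$. Its key vector $k^*$ unlocks $\xi$.*

*Proof.* The norm bound follows from strong convexity and $\|\nabla_yg_0(x,0)\|=\sqrt2\|x\|$. Since $w^*=\Lambda x$, we have $u^*=\xi$.

Fix $v$ with $\xi_v\ge3s_v$. Let $z_i=\langle U_{v,i},z^*\rangle$, and let $m\in[0,s_v]$ be the slope of $\varphi_{s_v}$ in $\mathcal L_v(y^*)$. The optimality conditions give $\langle U_v,w'^*\rangle=\Lambda(\xi_v-m)$. They also show that $(z_i)$ minimizes

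$$
\frac1{2\Lambda}\sum_iz_i^2-\frac m{\sqrt n}\sum_{i\le n}z_i+\sum_{i<3n}\varphi_\infty(z_i-z_{i+1}).
$$

Strong convexity, the sum of the optimality conditions, and comparison with the origin give, respectively,

$$
\Big(\sum_iz_i^2\Big)^{1/2}\le\Lambda m,\qquad\sum_iz_i=\sqrt n\Lambda m,\qquad\sum_{i<3n}(z_i-z_{i+1}-1)_+^2\le\Lambda m^2.
$$

So the argument of $\varphi_{s_v}$ is at least $\Lambda(\xi_v-2m)\ge\Lambda s_v\ge1+s_v$. This forces $m=s_v\ge1$.

By Cauchy–Schwarz, $S:=\sum_i(z_i-z_{i+1})_+\le3n+\sqrt{3n\Lambda}\,m$. We have $z_{i'}\ge z_i-S$ whenever $i'\ge i$. Hence the mean of the last $n$ entries is at least the overall mean minus $S$. Therefore

$$
\langle U_v^{\rm out},z^*\rangle\ge\frac{\Lambda m}3-\sqrt nS\ge\Lambda m\Big(\frac13-\frac3{576}-\frac{\sqrt3}{24}\Big)\ge\frac{\Lambda s_v}4.
$$

This says that $k_v^*\ge3s_v$. ∎

### 4.3 An exactly flat upper level

We use two configurations: either $\tau=1$ with any $s\ge1$, or $\tau=1/\Lambda$ with $s=1$. Define the secant extrapolation

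$$
\mathcal G(x,y)=G(u,k)+\frac{G(u+\tau(\xi-u),k)-G(u,k)}\tau.\tag{12}
$$

It equals $\Phi(\xi)$ at $y=y^*$, yet its curvature is only of order $\tau$. This is the source of the extra factor $\kappa$.

To handle arbitrarily distant queries in $x$, take $R\ge1$ and set

$$
f_0(x,y)=-\chi(x)\mathcal G(x,y)+\Upsilon\int_0^{\|x\|}\psi(t/R-1)\,dt,\qquad\chi(x)=1-\psi(\|x\|/R-2).
$$

Let $\mathcal Y_0$ be the ball of radius $5\Lambda R$ about the origin, and let $\phi_0$ be the hyper-objective of $(f_0,g_0,\mathcal Y_0)$. The function $f_0$ is affine in $G$. Denote by $\mathcal H$ the part of $f_0$ that comes from the hint terms $\sum_vH_v\lambda_{v-1}q_v$ in (10).

**Lemma 6.** *One can choose $\Upsilon$ and $R$, independently of $d_x$ and of the frame, so that the following hold on $\mathbb R^{d_x}\times\mathcal Y_0$.*

*(a) $f_0$ is $C\tau$-smooth, and $\|\nabla\mathcal H\|\le C$.*

*(b) $f_0$ is $(0,\alpha)$-flat with modulus $C(s\kappa)^{-\alpha}$.*

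*(c) $\phi_0(0)-\inf\phi_0\le Cs2^K$.*

*(d) $\|\nabla\phi_0(x)\|\ge\frac12$ if $\xi_M\le4$ or $\|x\|\ge2R$.*

*Proof.* Write $C_*$ for constants that may depend on $\alpha,K,s,\kappa$, but not on $R$, $d_x$ or the frame. The functions $\mathcal G$ and $\Phi$ are $C_*$-Lipschitz. They are therefore bounded by $C_*R$ when $\|x\|\le3R$ and $y\in\mathcal Y_0$. Also $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$. It follows that $\|\nabla_x(\chi\Phi)\|\le C_*$. Choose $\Upsilon$ to be this bound plus $1$.

(a) The linear maps that send $(x,y)$ to $(u,k)$ and to $(u+\tau(\xi-u),k)$ have norm at most $13\tau$. The coefficients of $G$ in (12) are at most $1/\tau$ in absolute value. By Lemma 4(a), $\mathcal G$ is $C\tau$-smooth. The cutoff and the radial term add at most $C_*/R$ to the smoothness constant.

The sum of the hint terms is bounded by $C_*$. Only one of them is active at any point, and its gradient has norm at most $C\rho_v/s_v+1\le C$. The same calculation gives $\|\nabla\mathcal H\|\le C+C_*/R$. Both claims follow for large $R$.

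(b) If $\|x\|\ge3R$, then $f_0$ does not depend on $y$. Otherwise, the point $y^*$ of Lemma 5 lies in $\mathcal Y_0$ and is the LL solution. By Lemma 4(a),

$$
\big|G(u+t(\xi-u),k)-G(u,k)-t\langle\nabla_\xi G(u,k),\xi-u\rangle\big|\le Ct^\alpha\|\xi-u\|^\alpha.
$$

Taking $t=\tau$ and $t=1$ gives $|\mathcal G-G(\xi,k)|\le C\|\xi-u\|^\alpha$. This difference is zero when $\tau=1$, and $s=1$ in the other configuration. Moreover, $\|\xi-u\|\le\|y-y^*\|/\Lambda$ and $\|k-k^*\|\le12\|y-y^*\|/\Lambda$. With Lemma 4(d), we obtain in both configurations

$$
|\mathcal G(x,y)-\Phi(\xi)|\le C(s\Lambda)^{-\alpha}\|y-y^*\|^\alpha.
$$

This proves (b). It also shows that $\phi_0$ equals $-\chi\Phi$ plus the radial term.

(c) This follows from that formula and Lemma 4(b).

(d) For $\|x\|\ge2R$, the radial term has slope $\Upsilon$, so $\|\nabla\phi_0\|\ge1$. For $\|x\|<2R$, we have $\nabla\phi_0=-\nabla_x\Phi+tx$ for some $t\ge0$, and $t=0$ unless $\|x\|\ge R$. If $\xi_M\le4$, Lemma 4(b,c) gives

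$$
\|\nabla\phi_0\|^2\ge1-2tC_*+t^2R^2\ge1-C_*^2/R^2.
$$

This is at least $1/4$ for large $R$. ∎

### 4.4 Proof of Theorem 2

**Step 1: Scaling.** Let $s=r/\bar r$. Take $\tau=1$ in regime I. In regimes II and III, where $s=1$, take $\tau=1/\Lambda$. Let $\omega=C_1\bar r$ with $C_1\ge1$, and define

$$
f(x,y)=4\epsilon\omega f_0\big(\tfrac x\omega,\tfrac y\omega\big),\qquad g(x,y)=\frac{\ell_g\omega^2}9g_0\big(\tfrac x\omega,\tfrac y\omega\big),\qquad\mathcal Y=\omega\mathcal Y_0.
$$

Assumption 2 holds, and $x_0=0$ gives $y_0=0$.

By (3), $\bar r\ge\tau\epsilon/(9\ell)$ in every regime. So Lemma 6(a) bounds the smoothness of $f$ by $C\epsilon\tau/\omega\le C\ell/C_1$. By Lemma 6(b) and (4), the flatness modulus is at most

$$
C\epsilon\omega^{1-\alpha}(s\kappa)^{-\alpha}=CC_1^{1-\alpha}\frac{\epsilon\bar r}{(\kappa r)^\alpha}\le CC_1^{1-\alpha}c.
$$

Fix $C_1$, depending only on $\alpha$, so that these two bounds are at most $\ell$ and $c$. The initial gap is then at most $C\epsilon r2^K$. Take the largest $K$ for which this bound is at most $\Delta$. For large $C_0$, we have $K\ge1$ and $2^K=\Theta(\Delta/(\epsilon r))$.

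From now on we use unscaled coordinates. Conditions (4) and (5) give $8\delta/\epsilon\le\omega$. By Lemma 6(d), every $\epsilon$-stationary output therefore satisfies

$$
\|x\|\le3R\qquad\text{and}\qquad\langle U_M,x\rangle>3.\tag{13}
$$

**Step 2: The oracles.** A UL call draws $\zeta\sim\mathrm{Bernoulli}(\pi_f)$. It returns the value and gradient of

$$
f_0+(\zeta/\pi_f-1)\mathcal H.
$$

An LL call draws $\zeta\sim\mathrm{Bernoulli}(\pi_g)$ and selects the largest leaf $v$ with $|\langle U_v,w'\rangle|\ge\frac14$. With $v$ held fixed, it returns the value and gradient of

$$
g_0+(\zeta/\pi_g-1)\mathcal L_v.
$$

If no such leaf exists, the answer is exact.

Both oracles are unbiased. We have $\|\nabla\mathcal H\|\le C$, and $\|\nabla\mathcal L_v\|\le\sqrt2s$ at a leaf. After scaling, Assumption 3 therefore holds with

$$
\frac1{\pi_f}=1+\frac{\sigma_f^2}{C\epsilon^2},\qquad\frac1{\pi_g}=1+\frac{\sigma_g^2}{C\ell_g^2r^2}.\tag{14}
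$$

**Step 3: What one call reveals.** Partition the frame into an ordered list of groups. For $v=1,\dots,M$ in turn, list

$$
\{U_v\},\quad\{U_{v,1},\dots,U_{v,n}\},\quad\{U_{v,n+1}\},\ \dots,\ \{U_{v,2n}\},\quad\{U_{v,2n+1},\dots,U_{v,3n}\}.
$$

Call the second group the *entry* of $v$ and the last group its *exit*. Initially no group is revealed. A call reveals the next group according to the following rules, and reveals nothing otherwise.

- A group $\{U_v\}$ is revealed by a UL call with $\zeta=1$.
- The entry of a leaf is revealed by an LL call with $\zeta=1$.
- Any other group is revealed by any LL call.

Call a query *blind* if the projections of $x,w,w',z$ onto the span of the unrevealed groups all have norm below $1/4$. We waive the condition on $x$ when $\|x\|>3R$, because neither oracle then uses an inner product of $x$ with the frame.

We claim that the answer to a blind query does not change if all vectors still unrevealed after the call are replaced by zero.

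Consider a UL call. If $U_v$ is unrevealed, both points at which (12) evaluates $G$ have $v$th position in $(-\frac14,\frac14)$. Near these points, $p_v,a_v,b_v$ vanish and $\mathcal B$ does not depend on that position. If the exit of $v$ is unrevealed, then $\lambda_v$ vanishes near the query. So an unrevealed vector can enter only through a hint $H_v\lambda_{v-1}q_v$, and only if $\{U_v\}$ is the next group. When $\zeta=0$, all hints are removed. When $\zeta=1$, this group is revealed.

Consider an LL call. The selected leaf is determined by the revealed groups. A link that involves only unrevealed vectors vanishes near the query. Each link involves one group or two consecutive groups of the same node. Thus the only unrevealed group that can matter is the next one, and it cannot matter if it has the form $\{U_v\}$. If it is the entry of a leaf $v$, it enters only through $\mathcal L_v$. In that case, either $|\langle U_v,w'\rangle|<\frac14$ and $\mathcal L_v$ vanishes near the query, or $v$ is selected and $\mathcal L_v$ is removed when $\zeta=0$. This proves the claim.

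**Step 4: A random frame.** Draw the frame of $M'=M(3n+1)$ vectors uniformly at random. Consider an ideal run in which every answer is computed with the still unrevealed vectors replaced by zero.

In this run, the event that exactly $m$ groups are revealed before a given call depends only on the algorithm's seed, the coins, and the first $m$ groups. On that event, the same is true of the query. Given these data, each remaining frame vector is uniform on the unit sphere of a subspace of dimension at least $d_x-M'$.

Every query component subject to the blindness condition has norm at most $5\Lambda R$. Its expected squared projection is therefore at most $M'(5\Lambda R)^2/(d_x-M')$. The budgets do not depend on $d_x$. For large $d_x$, Markov's inequality and a union bound show that all queries and the output are blind with probability at least $7/8$. On this event, Step 3 shows by induction that the real and ideal runs coincide.

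By (13), a blind output can succeed only if $U_M$ has been revealed. All groups of all $2^K$ leaves precede $U_M$. Revealing them requires $2^K$ UL calls with $\zeta=1$, $2^K$ LL calls with $\zeta=1$, and at least $n2^K$ LL calls in total.

The expected numbers of UL and LL calls with $\zeta=1$ are at most $\pi_fN_f$ and $\pi_gN_g$. Suppose one of the inequalities

$$
N_f\ge\frac{2^K}{4\pi_f},\qquad N_g\ge\frac{2^K}{4\pi_g},\qquad N_g\ge n2^K\tag{15}
$$

fails. Then the success probability, averaged over the frame, is at most $\frac14+\frac18<\frac12$. Some fixed frame would contradict the hypothesis, so (15) holds.

Together with (14) and $n=\Theta(\sqrt\kappa)$, this proves the bound on $N_g$ in all regimes. It also proves the bound on $N_f$ in regimes II and III, where $\bar r=r$.

**Step 5: The UL bound in regime I.** Use the lock-free instance with $s=\tau=1$, $\mathcal G(x,y)=\Phi(\xi)$ and $g_0=\|y\|^2/(2\Lambda)$. Here $f_0$ does not depend on $y$, so it is flat. The proof of Lemma 6(a,c,d) applies unchanged. Scaling with $\omega=C_1\bar r$ gives $2^K=\Theta(\Delta/(\epsilon\bar r))$.

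The groups are now just the $\{U_v\}$, and LL calls reveal nothing. Step 3 remains valid, because $H_v$ contains the factor $b_{v-1}$, which vanishes near a blind query while $U_{v-1}$ is unrevealed. Step 4 gives $N_f\ge2^K/(4\pi_f)=\Omega(\mathsf N_f)$. ∎

## 5 Consequences for Minimax and Single-Level Optimization

### 5.1 Flat problems are harder than minimax problems

Suppose $f=-g$ and $\mathcal Y=\mathbb R^{d_y}$. Then $\nabla_yf(x,y_g^*(x))=0$, so (2) holds with $\delta=0$, $\alpha=2$ and $c=\ell/2$. These parameters give $\theta=\kappa^2/2$, which lies in regime III for $\kappa>2$. Theorems 1 and 2 yield the following.

**Corollary 1.** *Let $\ell_g=\ell$, $\kappa\ge72^2$ and $\kappa\ell\Delta\ge C\epsilon^2$. For $(0,2)$-flat problems with modulus $\ell/2$, the optimal total number of calls is*

$$
\Theta\bigg(\frac{\ell\Delta}{\epsilon^2}\Big(\kappa^{3/2}+\frac{\kappa\sigma_f^2+\kappa^3\sigma_g^2}{\epsilon^2}\Big)\bigg).
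$$

The minimax subclass needs only $\tilde{\mathcal O}(\sqrt\kappa\,\ell\Delta\epsilon^{-2})$ exact gradients (Lin et al., 2020a). Both classes satisfy the envelope formula $\nabla\phi=\nabla_xf$, so that formula alone cannot explain the minimax rate. The noise term $\kappa^3\epsilon^{-4}$ has the order of the bound for stochastic gradient descent ascent (Lin et al., 2020b), and it cannot be improved on the flat class.

For $\alpha<2$ and fixed problem constants, $\theta\to\infty$ as $\epsilon\to0$. Thus regime III is also the high-accuracy regime for $(0,\alpha)$-flat problems. Regimes I and II describe the savings available when $c$ is small relative to $\ell$.

### 5.2 Extension to Hölder-smooth minimization

**Corollary 2.** *Let $\nu\in(0,1]$ and $\alpha=1+\nu$. Consider unconstrained functions $q$ satisfying $q(0)-\inf q\le\Delta$ and*

$$
\|\nabla q(x)-\nabla q(x')\|\le L_\nu\|x-x'\|^\nu.
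$$

*Suppose a randomized algorithm with exact values and gradients finds $\|\nabla q(x)\|\le\epsilon$ with probability at least $1/2$ for every such $q$, in every dimension. Then it needs*

$$
\Omega\big(\Delta L_\nu^{1/\nu}\epsilon^{-(1+\nu)/\nu}\big)
$$

*calls, provided this expression exceeds a constant depending only on $\nu$.*

*Proof.* Take the lock-free function $\phi_0$ from Step 5. By Lemma 4(a) and the cutoff estimates in Lemma 6, its gradients at distance $t$ differ by at most

$$
Ct^\nu+C_*\min\{1,t/R\}\le(C+C_*R^{-\nu})t^\nu.
$$

For large $R$, the gradient of $q(x)=4\epsilon\omega\phi_0(x/\omega)$ therefore has Hölder constant at most $C\epsilon\omega^{-\nu}$. Choose $\omega=(C\epsilon/L_\nu)^{1/\nu}$, and choose $2^K=\Theta(\Delta/(\epsilon\omega))$ so that the gap is at most $\Delta$. Steps 4 and 5 with $\pi_f=1$ give the bound. ∎

This matches the upper bounds of Yashtini (2016) and Cartis et al. (2017).

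## 6 Conclusions

Beyond bounding the bias of a value-function-free update, flatness determines how far the UL variable can move before the LL variable must be refreshed. That distance fixes the optimal number of calls to each oracle, and a lazy version of PBGD-Free attains both numbers. The resulting class is strictly harder than minimax optimization.

The results have a definite scope. We assume an unconstrained UL variable, an uncoupled LL constraint, flatness at every $x$, and accuracy above the floor (5). The lower bound is for high dimension and for the class in Assumptions 1–3. That class places no bound on Hessian variation or on the Lipschitz constants of the objectives, so faster rates under such extra assumptions are not excluded. The constants deteriorate as $\alpha\downarrow1$. The optimal complexity under coupled constraints remains open.
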